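# On Gaussian data, the neurons of a well-conditioned perceptron layer are as powerful as arbitrary hyperplane splits, up to a polynomial in depth and a constant factor in error

Claude

*Autonomous unpublished manuscript*

## Abstract

Perceptron and ReLU networks can be rewritten as deep decision trees with hyperplane splits. We ask which networks admit a *shallow* tree when a small error is allowed. We assume that the input is Gaussian and that the pre-activations of the first hidden layer have a well-conditioned correlation matrix. The later layers are arbitrary, and the output is a class or a bounded number.

For perceptron networks, we prove that if some tree with hyperplanes has depth $k$ and error $\varepsilon$, then a tree that splits only on first-layer neurons has depth $(2k/\varepsilon)^C$ and error $C\varepsilon$. The constant $C$ depends only on the conditioning. For ReLU neurons that are inactive with probability at least $p$, we obtain the same bounds, with $C$ also depending on $p$, for a tree that involves at most $(2k/\varepsilon)^C$ neurons on each path. Under these assumptions, accurately approximating any shift-invariant network that is far from constant requires depth polynomial in the number of positions. An example shows that a polynomial loss in depth is unavoidable.

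**Keywords:** Neural Networks, Optimal Classification and Regression Trees, Decision Tree Complexity, Stein's Method

## 1. Introduction

Decision trees are valued because a person can follow the few questions that lead to a prediction (Breiman et al. (1984)). Optimal classification trees (OCTs) ask about one feature at a time, while optimal classification trees with hyperplanes (OCT-Hs) may ask about any linear combination of the features (Bertsimas and Dunn (2017)). Neural networks are much harder to read, so it is natural to try to replace them by trees.

Bertsimas et al. (2018) showed that this is always possible for perceptron and ReLU networks. For a perceptron network with $N_1$ nodes in its first hidden layer, their tree asks whether each of these nodes fires, and therefore has depth $N_1$. They noted that such trees may be too deep for practice. In their experiments, however, shallow OCT-Hs were about as accurate as networks, and OCTs were usually about as accurate as OCT-Hs.

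This raises the question of which networks have a shallow tree. An optimal tree is free to ignore the neurons and use entirely new hyperplanes. One dense split can gather information about all the neurons at once, and later splits can adapt to its answer. A shallow OCT-H might therefore exist even when no small set of neurons says much about the output.

We prove that this cannot happen when the data are Gaussian, the first layer is well conditioned, and the error is small. For perceptron networks, the search over all hyperplanes then reduces, up to a polynomial, to an ordinary decision tree problem for the function computed by the later layers.

Earlier work mostly constructs trees or bounds their error for particular function classes. Lee and Jaakkola (2020) obtain oblique trees from derivatives of ReLU networks, and Cattaneo et al. (2024) give convergence rates for combinations of ridge functions. Kumar (2026) studies the opposite problem of approximating trees by shallow networks. When neurons greatly outnumber inputs, new hyperplanes can reduce the depth dramatically, as work on point location shows (Hopkins et al. (2020)). Lower bounds for trees with hyperplanes are known for specific Boolean functions (Gröger and Turán (1991)).

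The closest general results that we know are the lifting theorems for trees that query parities of bits (Chattopadhyay et al. (2023), Podolskii and Shekhovtsov (2025)). They simulate each query by reading a bounded number of variables. Section 6 shows that no such simulation exists for hyperplanes on Gaussian data. Our statement instead has the form that Aaronson and Ambainis (2014) conjectured for quantum queries: on most inputs, a stronger kind of query saves at most a polynomial.

### Contributions

All the results in Table 1 assume Gaussian data, bounded outputs, and a first layer whose correlation matrix has eigenvalues in $[1/\kappa,\kappa]$. The given tree has arbitrary hyperplane splits, depth $k$ and error $\varepsilon$. The constants do not depend on the input dimension, the number of neurons or the number of layers.

| Given model | Conclusion | Section |
|---|---|---|
| Perceptron network | A tree on the first-layer neurons has depth $(2k/\varepsilon)^C$ and error $C\varepsilon$ | 4.1 |
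| ReLU network, each first-layer node inactive with probability at least $p$ | A tree with the same bounds involves at most $(2k/\varepsilon)^C$ neurons per path | 4.2 |
| Function of well-conditioned features, each cut into at most $b$ intervals | An axis-parallel tree has the same bounds | 4.3 |
| Either network, invariant under shifts of $P$ positions | If $k\le P^c$, then $\varepsilon\ge c\operatorname{Var}(f)-CP^{-c}$ | 5 |

Table 1: Consequences of approximating a model $f$ by a tree with hyperplanes. The constants depend only on $\kappa$, and on $p$ or $b$ where these appear.

These findings matter for three reasons.

1. Within this setting, they give a converse to the construction of Bertsimas et al. (2018) for each individual network.
2. They turn lower bounds for approximation by ordinary decision trees into lower bounds for trees with hyperplanes.
3. They identify a class of problems on which OCTs provably keep up with OCT-Hs, up to the stated losses.

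The proof compares two ways of perturbing the input. One moves pre-activations inside intervals where the activation is flat, which the network cannot notice. The other adds Gaussian noise. We show that a tree that gives little weight to each individual neuron reacts to both in almost the same way. If it approximates the network, it must therefore be insensitive to noise, and hence nearly constant. Every shallow tree can be brought into this situation by reading a few neurons.

Section 2 sets up the problem, and Section 3 compares the two perturbations. Sections 4 and 5 treat feedforward and convolutional networks. Section 6 shows which losses and assumptions are needed, and Section 7 concludes.

## 2. Mathematical Formulation of Networks, Data and Trees

### 2.1 Networks and Data

The input $x$ is Gaussian, with any mean and covariance. The first hidden layer has $n=N_1$ nodes. Let $z_i$ be the pre-activation of node $i$, standardized to have mean zero and variance one. The network computes

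$$f(z)=g(\phi_1(z_1),\dots,\phi_n(z_n)).$$

The function $\phi_i$ is the activation, with the bias and scale absorbed. The function $g$ represents all later layers and may be any measurable function. We make two assumptions.

- **(A1)** The covariance matrix $\Sigma$ of $z$ has all eigenvalues in $[1/\kappa,\kappa]$.
- **(A2)** Each $\phi_i$ is constant on an interval that contains $z_i$ with probability at least $p>0$.

Assumption (A1) requires the first layer to be no wider than the input. For white inputs it holds with $\kappa=1$ if the weights are orthogonal. It also holds with bounded $\kappa$, with high probability, for independent standard Gaussian weights and at most half as many nodes as inputs.

Assumption (A2) holds with $p=1/2$ for every perceptron node and for every ReLU node with a centered pre-activation. Discarding Gaussian tails of total probability $p/2$, we fix a closed interval $I_i\subset[-M_0,M_0]$ of length $p$ on which $\phi_i$ is constant. Here $M_0$ depends only on $p$.

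Outputs of networks and trees lie in a fixed Euclidean set of diameter at most one. The error of a tree $\mathcal T$ is

$$\operatorname{err}(\mathcal T)=\mathbb E|\mathcal T-f|^2,$$

and $\operatorname{Var}(f)=\mathbb E|f-\mathbb Ef|^2$. Encoding class $j$ as $e_j/\sqrt2$ makes the error equal to the probability of disagreement. Regression with values in $[0,1]$ is also included.

Throughout, $C$ and $c$ are positive constants that depend only on $\kappa$ and $p$ and may change from line to line. We have not optimized them.

### 2.2 Trees

A *tree with hyperplanes* tests an affine inequality at each split and has a constant value at each leaf. For a perceptron network, a *neuron tree* is a tree in which every split asks whether one first-layer node fires. We always take the depth bound $k$ to be at least one.

We may regard all trees as functions of $z$. Indeed, $x$ is an affine function of $z$ plus an independent Gaussian vector. That vector can be fixed at a value that does not increase the error.

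We will add a little noise to the input of a tree. Let $\xi$ be an independent standard Gaussian vector. By (A1), a unit linear form in $z$ has density at most $\sqrt{\kappa/2\pi}$. A given hyperplane therefore separates $z$ from $z+\sigma\xi$ with probability at most $\sigma\sqrt\kappa$. For a tree of depth at most $k$, it follows that

$$\mathbb E|\mathcal T(z+\sigma\xi)-f(z)|^2\le\operatorname{err}(\mathcal T)+2^k\sigma\sqrt\kappa. \tag{1}$$

### 2.3 Standard Inequalities

A distribution satisfies the logarithmic Sobolev inequality $\mathrm{LS}(K)$ if, for smooth $h$,

$$\operatorname{Ent}(h^2):=\mathbb E\Big[h^2\log\frac{h^2}{\mathbb Eh^2}\Big]\le2K\,\mathbb E|\nabla h|^2.$$

We use the following facts, in which $r\ge2$ (Bobkov and Ledoux (2000), Ledoux (2001), Janson (1997)).

- **(F1)** A Gaussian vector with covariance at most $KI$ satisfies $\mathrm{LS}(K)$. This remains true after conditioning some coordinates to lie in intervals or to take given values. The inequality is preserved by 1-Lipschitz maps, and its constants add under independent sums.
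- **(F2)** Under $\mathrm{LS}(K)$, we have $\operatorname{Var}h\le K\mathbb E|\nabla h|^2$. If $h$ is 1-Lipschitz, then $\|h-\mathbb Eh\|_r\le C\sqrt{Kr}$.
- **(F3)** If the $X_i$ are independent, centered and bounded by $B$, then $\|\sum_i\alpha_iX_i\|_r\le CB\sqrt r\,|\alpha|$.
- **(F4)** A polynomial $h$ of degree at most two in Gaussian variables satisfies $\|h\|_r\le(r-1)\|h\|_2$.

## 3. Trees That Give Little Weight to Every Neuron

A *state* consists of a set $J$ of nodes and constraints $z_i\in S_i$ for $i\in J$. Each $S_i$ is a point or an interval on which $\phi_i$ is constant. Let $\nu$ be the conditional distribution of $z$, and let $\mu$ be its mean. We call the state *centered* if

$$|\mu_i|\le M:=2+\sqrt{2\kappa}\qquad\text{for all }i\notin J.$$

Fix $\sigma\in(0,1]$ and put $\Lambda=\log(1+\sigma^{-2})$. For a leaf $\ell$ of a tree of depth at most $k$, let $A_\ell$ be a matrix whose rows are an orthonormal basis for the span of the split normals on its path. Whether $z$ reaches $\ell$ depends only on $A_\ell z$. Writing $A_{\ell,i}$ for the columns, define

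$$\Gamma_\ell=\sigma^2I+\sum_{i\notin J}A_{\ell,i}A_{\ell,i}^T,\qquad \lambda_{\ell,i}=A_{\ell,i}^T\Gamma_\ell^{-1}A_{\ell,i}\quad(i\notin J).$$

The ridge leverage score $\lambda_{\ell,i}$ measures how nearly the splits on the path isolate node $i$. We have $0\le\lambda_{\ell,i}<1$ and $\sum_{i\notin J}\lambda_{\ell,i}\le k$.

**Proposition 1** *Assume (A1) and (A2). There is $a\in(0,1)$, depending only on $\kappa$ and $p$, for which the following holds. Take a centered state and let $z\sim\nu$. Let $\mathcal T$ be a tree of depth at most $k$, possibly drawn from a finite set of trees independently of $(z,\xi)$. Let $\ell$ be the leaf reached by $z+\sigma\xi$, and put*

$$\varepsilon_\nu=\mathbb E|\mathcal T(z+\sigma\xi)-f(z)|^2,\qquad\delta_i=\mathbb E\lambda_{\ell,i}.$$

*Then*

$$\operatorname{Var}_\nu(f)\le C\varepsilon_\nu+C\Big(k^3\Lambda^2\sum_{i\notin J}\delta_i^{1+a}\Big)^{1/3}.$$

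The numbers $\delta_i$ play the role of the probabilities that an ordinary decision tree reads its variables (Benjamini et al. (2005)). We prove the proposition after three lemmas.

### 3.1 Moving Inside a Flat Interval

We need a pair of Gaussian variables that differ only inside a given interval and obey a convenient integration by parts formula.

**Lemma 1** *For every $R$ there are $\gamma_0\in(0,1/2]$ and $B\ge1$, depending only on $R$ and $p$, with the following property. Let $I\subset[-R,R]$ be a closed interval of length at least $p$, and let $\rho\in[1-\gamma_0,1]$. There is a pair $(w,w')$ with standard Gaussian marginals, and a function $\tau$ with values in $[0,B]$, such that:*

*(a) either $w=w'$ or both lie in $I$;*

*(b) for every continuously differentiable $h(w,w')$ with bounded gradient,*

$$\mathbb E[wh]=\mathbb E[\partial_1h+\tau(w,w')\partial_2h],\qquad \mathbb E[w'h]=\mathbb E[\partial_2h+\tau(w',w)\partial_1h];$$

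*(c) $\mathbb E\tau(w,w')=\mathbb E\tau(w',w)=\rho$.*

**Proof** On $[0,1]$, let $m_t(u)=e^tu/(1-u+e^tu)$. This map adds $t$ to the logit of $u$, fixes both endpoints, and has derivative in $(0,e^{|t|}]$. Take independent $\alpha$ uniform on $[-1,1]$ and $\omega$ uniform on $[0,1]$, and define

$$\psi_0(u)=(1-\omega)\,m_{\alpha-1}(u)+\omega\,m_{\alpha+1}(u).$$

Let $U$ be an independent uniform variable on $[0,1]$. Given $\operatorname{logit}(U)+\alpha$, the variables $U$ and $\psi_0(U)$ are independent and uniform on the same interval. Hence $(U,\psi_0(U))$ is exchangeable, and $c_0=\mathbb E(U-\psi_0(U))^2$ is a positive absolute constant.

Let $G$ be the distribution function of a standard Gaussian conditioned on $I$. Set $\psi=G^{-1}\circ\psi_0\circ G$ on $I$, and let $\psi$ be the identity elsewhere. Then $\psi$ is continuous and increasing, with Lipschitz constant at most $B=e^{2+R^2/2}$. For an independent standard Gaussian $w$, the pair $(w,w')=(w,\psi(w))$ is exchangeable and satisfies (a). Since $G'\le1/\mathbb P(w\in I)$,

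$$1-\mathbb E[ww']=\tfrac12\mathbb E(w-w')^2\ge\tfrac12c_0\,\mathbb P(w\in I)^3\ge\gamma_0$$

for a suitable $\gamma_0$. Replacing $\psi$ by the identity according to an independent coin, we arrange that $\mathbb E[ww']=\rho$.

Put $\tau(w,w')=\mathbb E[\psi'(w)\mid w,w']$. Gaussian integration by parts, applied to $w\mapsto h(w,\psi(w))$, gives the first identity in (b). Exchangeability gives the second. Taking $h=w'$ and $h=w$ gives (c). ■

The construction is measurable in $(I,\rho)$. For $\rho=1$ we may take $w'=w$ and $\tau=1$, whatever the interval.

### 3.2 Comparing the Two Perturbations

Let $s=\kappa^{-1/2}$. Before conditioning, write $z=y+sw$, where $y\sim N(0,\Sigma-s^2I)$ and $w\sim N(0,I)$ are independent. Now condition on the centered state. Given $y$, the coordinates of $z$ remain independent. For $i\notin J$, the variable $w_i$ remains standard Gaussian and independent of $(y,z_J)$. Hence

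$$\mathbb Ey_i=\mu_i,\qquad\operatorname{Var}y_i\le\kappa\qquad(i\notin J),$$

where the variance bound follows from (F1) and (F2). Moreover, $y$ equals $(I-s^2\Sigma^{-1})z$ plus an independent Gaussian vector with covariance at most $I$. By (F1), the distribution of $y$ satisfies $\mathrm{LS}(\kappa+1)$.

Let $\beta:\mathbb R\to[0,1]$ be 1-Lipschitz, equal to one where $|t|\le M+2\sqrt\kappa$, and equal to zero where $|t|\ge M+2\sqrt\kappa+1$. Chebyshev's inequality gives $\mathbb E\beta(y_i)\ge3/4$ for $i\notin J$.

Apply Lemma 1 with $R=\sqrt\kappa\,(M_0+M+2\sqrt\kappa+1)$, and set

$$\gamma=\tfrac34\gamma_0,\qquad\rho=1-\gamma,\qquad\rho_i(y_i)=1-\gamma\frac{\beta(y_i)}{\mathbb E\beta(y_i)}.$$

Each $\rho_i$ is 1-Lipschitz, takes values in $[1-\gamma_0,1]$, and has mean $\rho$. Given $y$, draw the following independently.

- For $i\in J$, draw two independent copies $z_i,z_i'$ from the conditional distribution of $z_i$.
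- For $i\notin J$, draw $(w_i,w_i')$ from Lemma 1 with interval $(I_i-y_i)/s$ and correlation $\rho_i(y_i)$. This interval lies in $[-R,R]$ whenever $\rho_i(y_i)<1$. Let $\tau_i$ be the average of $\tau(w_i,w_i')$ and $\tau(w_i',w_i)$.
- For $i\notin J$, draw a jointly Gaussian pair $(v_i,v_i')$ with standard marginals and correlation $\rho$.

For $\theta\in[0,1]$, define $Z_\theta$ by

$$(Z_\theta)_i=\begin{cases}z_i,&i\in J,\\ y_i+s\big(\sqrt\theta\,v_i+\sqrt{1-\theta}\,w_i\big),&i\notin J,\end{cases}$$

and define $Z_\theta'$ using the primed variables and the same $y$. Both vectors have distribution $\nu$. At $\theta=0$ they differ only inside flat intervals, so

$$f(Z_0)=f(Z_0'). \tag{2}$$

Fix two trees of depth at most $k$. For a leaf $\ell$ of the first and a leaf $\ell'$ of the second, put

$$Q_\theta(\ell,\ell')=\mathbb P(Z_\theta+\sigma\xi\in\ell,\ Z_\theta'+\sigma\xi'\in\ell'),\qquad \chi(\ell,\ell')=\sum_{i\notin J}\lambda_{\ell,i}\lambda_{\ell',i},$$

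where $\xi,\xi'$ are independent standard Gaussian vectors.

**Lemma 2** *For every $\eta>0$,*

$$\sum_{(\ell,\ell'):\ \chi(\ell,\ell')\le\eta}|Q_1(\ell,\ell')-Q_0(\ell,\ell')|\le Ck^{3/2}\Lambda\sqrt\eta.$$

The proof uses Gaussian interpolation with Stein kernels, at the price of a logarithm in the smoothing scale, as in Ledoux et al. (2015) and Fang and Koike (2021). Lemma 1 makes the diagonal terms cancel exactly. As a result, a neuron contributes to the error only if both paths give it weight.

**Proof** Fix $\ell,\ell'$. The function

$$H(z,z')=\mathbb P(z+\sigma\xi\in\ell)\,\mathbb P(z'+\sigma\xi'\in\ell')$$

is smooth with bounded derivatives, and $Q_\theta=\mathbb EH(Z_\theta,Z_\theta')$. Write $\partial_i$ and $\partial_i'$ for derivatives in its two arguments. For $0<\theta<1$,

$$\frac{dQ_\theta}{d\theta}=\frac s2\sum_{i\notin J}\mathbb E\Big[\Big(\frac{v_i}{\sqrt\theta}-\frac{w_i}{\sqrt{1-\theta}}\Big)\partial_iH+\Big(\frac{v_i'}{\sqrt\theta}-\frac{w_i'}{\sqrt{1-\theta}}\Big)\partial_i'H\Big].$$

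Integrate by parts in $(v_i,v_i')$. Apply Lemma 1(b) to $(w_i,w_i')$, conditionally on $y$ and on the other draws. The unmixed second derivatives cancel, leaving

$$\frac{dQ_\theta}{d\theta}=s^2\sum_{i\notin J}\mathbb E\big[(\rho-\tau_i)\,\partial_i\partial_i'H\big]. \tag{3}$$

We next express (3) in at most $2k$ dimensions. Let

$$b_i=\Gamma_\ell^{-1/2}A_{\ell,i},\qquad b_i'=\Gamma_{\ell'}^{-1/2}A_{\ell',i},\qquad\Delta=\sum_{i\notin J}(\rho-\tau_i)\,b_ib_i'^T.$$

The event $E$ that the two points reach $\ell$ and $\ell'$ is determined by the vector

$$\big(\Gamma_\ell^{-1/2}A_\ell(Z_\theta+\sigma\xi),\ \ \Gamma_{\ell'}^{-1/2}A_{\ell'}(Z_\theta'+\sigma\xi')\big).$$

Let $\zeta$ be the part of this vector contributed by $v,v',\xi,\xi'$. It is centered Gaussian, and it is independent of the remaining part and of $\Delta$. Denote its covariance by $K$.

The covariance of $(v,v')$ is at least $\gamma I$. Also,

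$$\sum_{i\notin J}b_ib_i^T+\sigma^2\Gamma_\ell^{-1}=I,\qquad\Gamma_\ell\preceq2I,$$

and likewise for $\ell'$. These relations give $K\succeq s^2\gamma\theta I$ and $K\succeq\frac12\sigma^2I$, respectively. Therefore

$$\|K^{-1}\|\le\frac{C}{\theta+\sigma^2}. \tag{4}$$

Write $(u,u')=K^{-1}\zeta$. Differentiating the density of $\zeta$ in the directions $(b_i,0)$ and $(0,b_i')$ turns (3) into

$$\frac{dQ_\theta}{d\theta}=s^2\,\mathbb E[1_E\,\Xi],\qquad\Xi=u^T\Delta u'-\mathbb E[u^T\Delta u'\mid\Delta]. \tag{5}$$

Given $\Delta$, the variable $\Xi$ is a centered Gaussian quadratic form with standard deviation at most $\|K^{-1}\|\,|\Delta|_F$, where $|\cdot|_F$ is the Frobenius norm. By (F4),

$$\|\Xi\|_r\le r\,\|K^{-1}\|\,\big\||\Delta|_F\big\|_r. \tag{6}$$

To bound the last factor, take any coefficients $\alpha_i$ and write

$$\sum_i\alpha_i(\rho-\tau_i)=\sum_i\alpha_i(\rho-\rho_i(y_i))+\sum_i\alpha_i(\rho_i(y_i)-\tau_i).$$

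The first sum on the right is a centered $|\alpha|$-Lipschitz function of $y$. Given $y$, the second has independent, centered terms bounded by $B|\alpha_i|$. By (F2) and (F3), the total has $L^r$ norm at most $C\sqrt r\,|\alpha|$. Applying this to each entry of $\Delta$ and using the triangle inequality in $L^{r/2}$ gives

$$\big\||\Delta|_F\big\|_r^2\le Cr\sum_{i\notin J}|b_i|^2|b_i'|^2=Cr\,\chi(\ell,\ell'). \tag{7}$$

Hölder's inequality and (4)–(7) now yield

$$\Big|\frac{dQ_\theta}{d\theta}\Big|\le\frac{Cr^{3/2}\sqrt{\chi(\ell,\ell')}}{\theta+\sigma^2}\,Q_\theta^{1-1/r}.$$

Take $r=2k$. There are at most $4^k$ pairs of leaves and their probabilities sum to one, so $\sum Q_\theta^{1-1/r}\le(4^k)^{1/r}=2$. Sum over the pairs with $\chi\le\eta$ and integrate, using $\int_0^1d\theta/(\theta+\sigma^2)=\Lambda$. ■

### 3.3 The Effect of Gaussian Noise

At $\theta=1$, the two points are separated by noise in every direction. The next lemma rests on the known contraction of the heat flow under a logarithmic Sobolev inequality (see Chen et al. (2022)). We include the short calculation.

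**Lemma 3** *Let $a=1-(1+\gamma/\kappa^2)^{-1/2}$. For every bounded $h$,*

$$\mathbb E|h(Z_1)-h(Z_1')|^2\ge2a\operatorname{Var}_\nu(h).$$

*If $0\le h\le1$, then also*

$$\mathbb E[h(Z_1)h(Z_1')]\le(\mathbb E_\nu h)^{1+a}.$$

**Proof** It suffices to treat scalar $h$. Write $v=\sqrt\rho\,v^0+\sqrt\gamma\,v^1$ and $v'=\sqrt\rho\,v^0+\sqrt\gamma\,v^2$ with independent standard Gaussian vectors. Define $Y_i=y_i$ for $i\in J$ and $Y_i=y_i+s\sqrt\rho\,v_i^0$ otherwise. Given $Y$, the vectors $Z_1,Z_1'$ are independent and identically distributed. With $\bar h=\mathbb E[h(Z_1)\mid Y]$, the two claims become

$$\operatorname{Var}\bar h\le(1-a)\operatorname{Var}_\nu h,\qquad\mathbb E\bar h^2\le(\mathbb E_\nu h)^{1+a}. \tag{8}$$

Let $Y_t=Z_1+\sqrt t\,\xi$ and $t_*=\gamma/\kappa$. We first show that $Y$ may be replaced by $Y_{t_*}$. Before conditioning on the state, $Z_1$ is $Y$ plus independent Gaussian noise with covariance $D\succeq t_*I$. The covariance of $Z_1$ given $Y_{t_*}$ is

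$$D_*=(\Sigma^{-1}+t_*^{-1}I)^{-1}\preceq D.$$

Split the noise into independent parts with covariances $D-D_*$ and $D_*$, and let $Y^*$ be $Y$ plus the first part. Then $Y,Y^*,Z_1$ is a Markov chain, and $(Y^*,Z_1)$ has the same distribution as $(\mathbb E[Z_1\mid Y_{t_*}],Z_1)$. Thus the channel from $Z_1$ to $Y$ factors through $Y_{t_*}$. Conditioning $Z_1$ on the state does not change these channels. By Jensen's inequality, it suffices to prove (8) for $Y_{t_*}$.

Put $h_t(Y_t)=\mathbb E[h(Z_1)\mid Y_t]$. The function $h_t$ is the ratio of the Gaussian convolutions of $h\nu$ and $\nu$, both of which solve the heat equation. Integration by parts gives

$$\frac d{dt}\mathbb Eh_t^2=-\mathbb E|\nabla h_t|^2\qquad(t>0).$$

By (F1), $Y_t$ satisfies $\mathrm{LS}(\kappa+t)$. Hence (F2) gives

$$\operatorname{Var}h_{t_*}\le\frac\kappa{\kappa+t_*}\operatorname{Var}_\nu h=(1-a)^2\operatorname{Var}_\nu h.$$

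For the second claim, let $\delta=\mathbb E_\nu h>0$ and $R_t=\log(\mathbb Eh_t^2/\delta^2)$. Jensen's inequality gives $\operatorname{Ent}(h_t^2)\ge R_t\,\mathbb Eh_t^2$. The logarithmic Sobolev inequality then gives $R_t'\le-R_t/(2(\kappa+t))$. Since $0\le h\le1$, we have $R_t\le\log(1/\delta)$ as $t\downarrow0$. Thus $R_{t_*}\le(1-a)\log(1/\delta)$, which is the second inequality in (8). ■

### 3.4 Proof of Proposition 1

Let $\mathcal T,\mathcal T'$ be independent copies of the tree, and set

$$d_\theta=\mathbb E|\mathcal T(Z_\theta+\sigma\xi)-\mathcal T'(Z_\theta'+\sigma\xi')|^2.$$

By (2), $d_0\le4\varepsilon_\nu$.

Apply the second part of Lemma 3 to the average of $\lambda_{\ell,i}$ over $\xi$ and the tree, regarded as a function of $z$. Summing over $i$ shows that, at $\theta=1$, the expected value of $\chi$ is at most $S:=\sum_{i\notin J}\delta_i^{1+a}$. Squared distances between outputs are at most one. Lemma 2 and Markov's inequality therefore give

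$$d_1\le d_0+Ck^{3/2}\Lambda\sqrt\eta+S/\eta.$$

Optimizing over $\eta$ yields $d_1\le4\varepsilon_\nu+C(k^3\Lambda^2S)^{1/3}$. Finally, the first part of Lemma 3 gives

$$2a\operatorname{Var}_\nu(f)\le\mathbb E|f(Z_1)-f(Z_1')|^2\le6\varepsilon_\nu+3d_1.\qquad■$$

## 4. Feedforward Neural Networks and Shallow Trees

We now read neurons until the remaining leverage scores are small on average. The method follows the idea of asking an algorithm's likely queries in advance (Impagliazzo and Rudich (1989), Barak and Mahmoody-Ghidary (2009)). Progress is measured by a log-determinant, as in online row sampling (Cohen et al. (2016)).

### 4.1 Perceptron Networks and Neuron Trees

**Theorem 1** *Let $f$ be a network as in Section 2.1, with Gaussian input and a perceptron first layer satisfying (A1). Suppose that a tree with hyperplanes has depth at most $k$ and error at most $\varepsilon\in(0,1)$. Then there is a neuron tree of depth at most $(2k/\varepsilon)^C$ and error at most $C\varepsilon$, where $C$ depends only on $\kappa$.*

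**Proof** Let $\mathcal T$ be the given tree and set $\sigma=\varepsilon2^{-k}/\sqrt\kappa$. Then $\Lambda\le Ck/\varepsilon$, and (1) gives

$$\mathbb E|\mathcal T(z+\sigma\xi)-f(z)|^2\le2\varepsilon. \tag{9}$$

We describe a randomized procedure and later fix its randomness. To *read* node $i$ is to ask whether it fires, add $i$ to $J$, and record the corresponding half-line as $S_i$. Given the answers so far and the random seeds, $z$ has the distribution $\nu$ of the current state.

The procedure uses an estimate $\hat\mu$ of $\mu$ that is accurate to within one in each coordinate. For this theorem we take $\hat\mu=\mu$.

Let $m$ be an integer to be chosen, and put $m'=\lceil2\kappa m/\varepsilon\rceil$. Start with $J=\varnothing$ and choose $j_*$ uniformly from $\{1,\dots,m\}$. In each round $j=1,\dots,m$, do the following.

1. While some unread node has $|\hat\mu_i|>M-1$, read the first such node.
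2. Draw fresh $\hat z\sim\nu$ and $\hat\xi\sim N(0,I)$. Find the leaf $\hat\ell$ of $\mathcal T$ reached by $\hat z+\sigma\hat\xi$. If $j=j_*$, record its value as the prediction.
3. Select an unread node $i$ with probability $\lambda_{\hat\ell,i}/k$ and read it. With the remaining probability, read nothing.

Abort as soon as $|J|=m'$. If no prediction has been recorded, return a fixed output.

*Number of reads.* Fix the seeds, and imagine that the exact value of $z_i$ is disclosed whenever node $i$ is read. The conditional mean of $z$ given these values is a martingale that starts at zero. If the current conditional covariance is $\Sigma'\preceq\kappa I$, the next increment has expected squared length $|\Sigma'e_i|^2/\Sigma'_{ii}\le\kappa$. At the end, the martingale equals $z_i$ in each coordinate $i\in J$. For the final set $J$, we obtain

$$\mathbb E\sum_{i\in J}z_i^2\le\kappa\,\mathbb E|J|. \tag{10}$$

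When a node is selected in Step 1, its conditional second moment is at least $\mu_i^2\ge(M-2)^2=2\kappa$. By (10), the expected number of such nodes is at most $\frac12\mathbb E|J|$. Step 3 reads at most $m$ nodes in all. Hence $\mathbb E|J|\le2m$, and the probability of aborting is at most $2m/m'\le\varepsilon$.

*Decrease of the leverage scores.* Let $\ell$ be the leaf reached by the true noisy input $z+\sigma\xi$, and consider

$$\Psi(J)=\log\det(\Gamma_\ell/\sigma^2)\in[0,k\Lambda].$$

Reading node $i$ decreases $\Psi$ by $-\log(1-\lambda_{\ell,i})\ge\lambda_{\ell,i}$.

Condition on the history at the start of Step 2, and let $\delta_i$ be as in Proposition 1. Step 3 selects $i$ with probability $\delta_i/k$, independently of $(z,\xi)$. The expected decrease in $\Psi$ is therefore at least $\sum_i\delta_i^2/k$.

Let $V$ be the value of $\sum_i\delta_i^2$ at Step 2 of round $j_*$, with $V=0$ if that step is not reached. Summing the decreases over all rounds gives

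$$\mathbb EV\le k^2\Lambda/m. \tag{11}$$

*Error.* At Step 2 the state is centered, and $\hat z$ and $z$ are conditionally independent with distribution $\nu$. The conditional error of the prediction is thus at most $2\varepsilon_\nu+4\operatorname{Var}_\nu(f)$. By Hölder's inequality,

$$\sum_i\delta_i^{1+a}\le\Big(\sum_i\delta_i\Big)^{1-a}V^a\le kV^a.$$

Apply Proposition 1 and average over the history. By (9), (11) and Jensen's inequality, the expected error, including aborted runs, is at most

$$C\varepsilon+C\big(k^4\Lambda^2(k^2\Lambda/m)^a\big)^{1/3}.$$

This is at most $C\varepsilon$ when $m$ is a sufficiently large fixed power of $2k/\varepsilon$, rounded up. Fixing the seeds at values that do not increase the error gives a neuron tree of depth at most $m'\le(2k/\varepsilon)^C$. ■

We add two remarks.

1. Every neuron tree is a tree with hyperplanes. The optimal depths in the two models are therefore polynomially related, up to the constant factor in the error.
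2. The reduction makes algorithms for Boolean functions available. Given queries to a Boolean function on $n$ uniform bits that is $\alpha$-close to a tree with $S$ leaves, Blanc et al. (2022) give randomized access to a tree with $S^{O(\log^2S/\varepsilon^3)}$ leaves and error $O(\alpha)+\varepsilon$, in time $\operatorname{poly}(n,\log S,1/\varepsilon)$ per prediction. Suppose that there are two classes and that the first-layer outputs are independent fair bits. Under the hypothesis of Theorem 1, their algorithm then achieves error $C\varepsilon$ in time $\operatorname{poly}(n,k,1/\varepsilon)$ per prediction, using only queries to $g$.

### 4.2 Rectified Linear Unit Networks and Sparse Trees

An active ReLU node passes on a real number, so firing patterns alone no longer determine the output. We show that a few pre-activations suffice.

**Theorem 2** *Let $f$ be a network as in Section 2.1, with Gaussian input, satisfying (A1) and (A2). Suppose that a tree with hyperplanes has depth at most $k$ and error at most $\varepsilon\in(0,1)$. Then there is a tree with hyperplanes of depth at most $(2k/\varepsilon)^C$ and error at most $C\varepsilon$ in which the splits on each path together involve at most $(2k/\varepsilon)^C$ of the pre-activations $z_i$. The constant $C$ depends only on $\kappa$ and $p$.*

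**Proof** Use the procedure of Theorem 1, but let reading node $i$ set $S_i=\{z_i\}$. The analysis is unchanged, since Proposition 1 allows points as constraints. It remains to implement the procedure with splits.

The distribution $\nu$ is now Gaussian. Its mean is $\mu=\Sigma_{\cdot J}\Sigma_{JJ}^{-1}z_J$, and its covariance $\Sigma^J$ depends only on $J$. In Step 2, generate $\hat z=\mu+(\Sigma^J)^{1/2}\zeta_j$ from a standard Gaussian seed $\zeta_j$. Once the seeds are fixed, every split of $\mathcal T$ evaluated at $\hat z+\sigma\hat\xi$ is an affine inequality in $z_J$. Thus Step 2 takes at most $k$ splits. The selection in Step 3 needs only $\hat\ell$, $J$ and a seed.

For Step 1, whenever a node is read, abort if $|z_i|>m'$. By (10), this happens at some point with probability at most $2\kappa m/m'^2\le\varepsilon$. Otherwise locate $z_i$ to within $1/(\kappa^2m')$ by binary search, using at most $C\log m'$ splits. The map $z_J\mapsto\mu$ has norm at most $\kappa^2$ and $|J|\le m'$. The rounded values therefore give an estimate with $|\hat\mu-\mu|\le1$, as required.

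The resulting tree has depth at most $mk+Cm'\log m'$, and each path involves at most $m'$ pre-activations. ■

The theorem also applies when $f$ takes values in $[0,1]$ and the given regression tree has affine leaves. One first clips and rounds each leaf value, using $O(\log(2/\varepsilon))$ further splits.

### 4.3 OCTs and OCT-Hs

**Corollary 1** *Let $x$ be Gaussian with a correlation matrix whose eigenvalues lie in $[1/\kappa,\kappa]$. Cut the range of each feature into at most $b$ intervals, and let the classifier $f$ depend only on which intervals contain the features. If a tree with hyperplanes of depth at most $k$ has error at most $\varepsilon\in(0,1)$, then an axis-parallel tree of depth at most $(2k/\varepsilon)^C$ has error at most $C\varepsilon$. Here $C$ depends only on $\kappa$ and $b$.*

**Proof** Let $z$ be the vector of standardized features, and let $\phi_i$ return the index of the interval. Then (A2) holds with $p=1/b$. In the proof of Theorem 1, let reading $i$ reveal its interval. This takes at most $\lceil\log_2b\rceil$ axis-parallel splits. ■

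For example, $f$ may be an ensemble of any number of axis-parallel trees built on the binned features.

## 5. Convolutional Neural Networks and Shallow Trees

Consider a circular convolutional network with $P$ positions, stationary Gaussian input, and an output that is invariant under shifts. The shifts permute the first-layer nodes and preserve both $f$ and the distribution of $z$. Pooling layers are simply part of $g$. Assumption (A1) is still needed, so the first layer must have no more nodes than inputs.

**Theorem 3** *Assume Gaussian input, (A1) and (A2). Suppose that a group of permutations of the first-layer nodes preserves $f$ and the distribution of $z$, and that every orbit has at least $P$ nodes. Then every tree with hyperplanes of depth $k\le P^c$ satisfies*

$$\operatorname{err}(\mathcal T)\ge c\operatorname{Var}(f)-CP^{-c}.$$

**Proof** Apply Proposition 1 to the empty state and the random tree $z\mapsto\mathcal T(\pi z)$, where $\pi$ is uniform in the group. Take $\sigma=2^{-k}/(P\sqrt\kappa)$. By (1), $\varepsilon_\nu\le\operatorname{err}(\mathcal T)+1/P$. Also, $\Lambda\le C(k+\log P)$.

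The numbers $\delta_i$ are constant on orbits and sum to at most $k$. Hence $\delta_i\le k/P$ and $\sum_i\delta_i^{1+a}\le k^2P^{-a}$. This gives

$$\operatorname{Var}(f)\le C\operatorname{err}(\mathcal T)+C/P+C\big(k^7P^{-a}\log^2(2P)\big)^{1/3}.$$

For $k\le P^{a/14}$, the last two terms are at most $CP^{-c}$. ■

Thus every network in this class that is far from constant needs a deep tree, whatever its later layers compute.

## 6. What Hyperplane Splits Can Gain

The depth bound in Theorem 1 cannot be made linear in $k$, even for orthogonal weights.

**Theorem 4** *There is a sequence of two-class perceptron networks with $\kappa=1$, indexed by $t\to\infty$, for which a tree with hyperplanes has depth $O(t\log t)$ and error $o(1)$, while every neuron tree with error at most $0.1$ has depth $\Omega(t^{9/8})$.*

**Proof** Let $t=2^r$, and let $m$ be the least odd integer that is at least $t^{1/4}$. Arrange $trm$ independent standard Gaussian inputs into $t$ rows, each consisting of $r$ blocks of size $m$. The first layer takes the sign of every input. Call a block *on* if most of its inputs are positive. The network outputs one if some row has all its blocks on, and zero otherwise.

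For each block, one split tests whether the sum of its inputs is positive. A standard Gaussian variable and its sign have correlation $\sqrt{2/\pi}$. By the bivariate central limit theorem, the probability that a block passes this test, given that it is on, tends to

$$\frac12+\frac1\pi\arcsin\sqrt{2/\pi}>0.79.$$

The tree performs all $tr$ tests. It calls a row a *candidate* if at least $0.79r$ of its blocks pass. The expected number of rows with all blocks on is one. By the law of large numbers, the expected number of those that are not candidates tends to zero.

The test results are independent fair bits, and the binary entropy of $0.79$ is less than $0.742$. The expected number of candidates is therefore at most $t^{0.742}$. With probability $1-o(1)$ there are at most $t^{3/4}$ of them, in which case the tree reads all their neurons. Its error is $o(1)$, and its depth is at most $tr+t^{3/4}rm=O(t\log t)$.

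For the lower bound, we use the two-function inequality of O'Donnell et al. (2005). For a $\{0,1\}$-valued function $f$ and decision tree $\mathcal T$ on independent fair bits, it implies

$$\operatorname{Cov}(f,\mathcal T)\le\sum_i\mathbb P(\mathcal T\text{ reads bit }i)\,\mathbb P(\text{flipping bit }i\text{ changes }f).$$

A flip can change our network only if it changes its own block and the other $r-1$ blocks in its row are on. This has probability $O(m^{-1/2}2^{-r})=O(t^{-9/8})$.

On the other hand, $\operatorname{Var}(f)\to e^{-1}(1-e^{-1})>0.23$. A tree with error at most $0.1$ has covariance at least $\operatorname{Var}(f)-0.1$ with $f$. Its depth must be $\Omega(t^{9/8})$. ■

Three simpler examples explain the other restrictions. Let $x$ have $d$ independent standard Gaussian coordinates. A procedure that reads $o(d)$ of them predicts the sign of $\sum_ix_i$, or the majority of the signs, with error $1/2-o(1)$. Indeed, the part of the sum that it reads has second moment $o(d)$, while the rest has conditional variance $(1-o(1))d$ and is asymptotically Gaussian.

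1. *A factor in the error is needed.* The split $\sum_ix_i\ge0$ predicts the majority of the signs with limiting error less than $0.21$. Hence $C\varepsilon$ in Theorem 1 cannot be replaced by $\varepsilon$ plus an arbitrarily small constant.
2. *Assumption (A1) is needed.* The nodes $\max(x_i,0)$ and $\max(-x_i,0)$ satisfy (A2). From them the network can compute the sign of $\sum_ix_i$, which is a single dense split.
3. *Assumption (A2) is needed.* With orthogonal weights and an invertible activation, such as the leaky ReLU, the later layers can recover $x$ and compute the same function.

## 7. Conclusion

For Gaussian data and a well-conditioned first layer with flat pieces in its activations, we showed that a network has an accurate shallow tree with hyperplanes only if a few adaptively chosen neurons nearly determine its output. For perceptron networks, those neurons can serve as the splits themselves, at a polynomial cost in depth and a constant factor in error. Both kinds of loss are necessary.

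The theorems do not cover sigmoid activations or non-Gaussian data, and so do not apply directly to the experiments of Bertsimas et al. (2018). It remains open whether the exponent can be made independent of $\kappa$ and $p$, whether a similar comparison holds for the number of leaves, and how far the Gaussian assumption can be relaxed.
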